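# Speed versus sensitivity in differentiable nonconvex minimization: matching lower and upper bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the derivative of a differentiable nonconvex optimizer can be. For lower-bounded functions with Lipschitz gradients and Hessians, consider differentiable first-order methods that make $N$ oracle calls and return an $\varepsilon$-stationary point with probability $1-\delta$. In the linear-span model, the best possible worst-case norm of the Jacobian of the output with respect to the initial point is
$$\exp\Theta\big(\varepsilon^{-7/2}/N+\varepsilon^{-3/2}+\log(1/\delta)\big)$$
for all $N\gtrsim\varepsilon^{-7/4}$. The exponent is tight in every problem parameter. In particular, every such method of optimal complexity $O(\varepsilon^{-7/4})$ has, on some instance, a Jacobian exponential in its number of steps. Additional calls reduce the exponent in inverse proportion until $N\approx\varepsilon^{-2}$. The lower bound represents an entry of the Jacobian as a polynomial in a curvature parameter that the method cannot observe. The upper bound is attained by a new method whose differentiable terminal output is itself $\varepsilon$-stationary with probability $1-\delta$.

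## 1 Introduction

We study first-order methods for
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $\nabla f$ is $L$-Lipschitz, $\nabla^2f$ is $M$-Lipschitz, and the initial point satisfies $f(x_0)-\inf f\le R$. We call such a pair $(f,x_0)$, in any dimension, *admissible*. A point is *$\varepsilon$-stationary* if its gradient has norm at most $\varepsilon$. Finding one takes $\Theta(\varepsilon^{-7/4})$ oracle calls [2–5].

Ushiyama and Sato [1] attained this rate with iterates that are differentiable in $x_0$. This property is needed when an optimizer runs inside a gradient-based outer loop, as in meta-learning [10]. Their result leaves two questions.

The first is raised in [1]. Their guarantee concerns the best of many averages, and selecting that average is a discontinuous operation. Can a differentiable *terminal* output carry the guarantee?

The second is how large the derivative must be. A branch can be replaced by a steep smooth switch, so differentiability says little without a bound on the derivative. Exploding derivatives are also a known obstacle to differentiating through optimizers [11].

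We answer both questions. A *differentiable span method* with $N$ calls generates
$$x_t=x_0+\sum_{i<t}h_{t,i}\nabla f(x_i),\qquad t=1,\dots,N,\tag{2}$$
and outputs $x_N$. The coefficients may depend on the dimension, the problem parameters and, measurably, a random seed. For each seed, $h_{t,i}$ is an arbitrary $C^1$ function of $x_0$ and of the answers $(f(x_j),\nabla f(x_j))_{j<t}$.

The method is *$(\varepsilon,\delta)$-accurate* if $x_N$ is $\varepsilon$-stationary with probability at least $1-\delta$ for every admissible pair. Its *sensitivity* is
$$\Lambda=\sup_{(f,x_0)\text{ admissible}}\Big(\mathbb E\,\Big\|\frac{\partial x_N}{\partial x_0}\Big\|^2\Big)^{1/2}.$$
Let $\Lambda^\star$ be the infimum of $\Lambda$ over all $(\varepsilon,\delta)$-accurate methods with $N$ calls.

### 1.1 Main contributions

Put $L_-=\min\{L,(3M^2R)^{1/3}\}$. This quantity bounds the negative curvature on the relevant sublevel set.

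**Theorem 1.** *There are universal constants $c,C>0$ with the following property. For all $L,M,R>0$, all sufficiently small $\varepsilon$, all $\delta\in(0,1/2]$ and all $N\ge CRL^{1/2}M^{1/4}\varepsilon^{-7/4}$,*
$$\log\Lambda^\star\asymp\frac{R^2\sqrt{MLL_-}}{N\varepsilon^{7/2}}+\frac{R\sqrt M}{\varepsilon^{3/2}}+\log\frac1\delta,\tag{3}$$
*with universal implied constants. No accurate method exists if $\delta=0$ or if $N<cRL^{1/2}M^{1/4}\varepsilon^{-7/4}$.*

For fixed $L,M,R$, this has the following consequences.

- **Speed costs sensitivity.** Every accurate method satisfies $N\log\Lambda=\Omega(\varepsilon^{-7/2})$. At the optimal complexity, this forces $\Lambda\ge e^{\Omega(N)}$, whatever momentum, averaging or velocity control is used.
- **The whole trade-off is attained.** For $7/4\le p\le2$ and fixed $\delta$, Algorithm 1 uses $O(\varepsilon^{-p})$ calls and has $\log\Lambda=O(\varepsilon^{p-7/2})$.
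- **The terminal-output question is settled in this model.** A deterministic guarantee is impossible. One random scalar gives failure probability $\exp(-\varepsilon^{-3/2})$ without changing the order of $N$ or of $\log\Lambda$.

Appendix A extends the lower bound to methods that leave the span, provided their updates are translation invariant and have dimension-independent derivative bounds.

### 1.2 Related work

**Nonconvex acceleration.** The exponent $7/4$ was reached with gradients alone in [8], and without logarithms in [2, 3]. Recent methods use velocity control [1], randomized momentum [6] or step sizes alone [7]. The matching lower bound is due to Zhou [4] for deterministic methods and to Zhang et al. [5] for randomized ones. These results concern the number of calls. Table 1 adds the sensitivity.

**Table 1.** Comparison for fixed $L,M,R,\delta$. For best-iterate guarantees, the last column refers to the iterates.

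| Method | Calls | Differentiable | Guaranteed point | Log-sensitivity |
|---|---|---|---|---|
| Gradient descent | $\varepsilon^{-2}$ | yes | best iterate | $\Theta(\varepsilon^{-2})$, at a strict saddle |
| Restarts [2, 3] | $\varepsilon^{-7/4}$ | no | selected average | – |
| [1, Algorithm 1] | $\varepsilon^{-7/4}$ | yes | best average | $\Omega(\varepsilon^{-7/4})$, by Remark 1 |
| Algorithm 1 | $\varepsilon^{-p}$ | yes | terminal output | $\Theta(\varepsilon^{p-7/2})$ |

**Stability of optimizers.** Exponential sensitivity to initialization is known for particular methods on convex problems: Nesterov's method [13, 14] and mirror descent [15]. Trade-offs between convergence and stability or reproducibility in convex optimization appear in [16, 17]. Jacobians of unrolled methods on quadratics are analyzed through polynomials in [12]. The case $\delta=0$ of Theorem 1 is an elementary obstruction of the topological kind studied in [18]. We know of no earlier trade-off between oracle calls and the output Jacobian for finding stationary points of (1).

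**Sources of the techniques.** Our visible chain combines the monotone links of Carmon et al. [9] with Zhou's blocks and normalized readouts [4]. The new part of the lower bound is the hidden extension of this chain, together with its use in a growth estimate for incomplete polynomials (cf. [20]). Polynomial arguments are familiar for oblivious methods [19]. Here they apply to adaptive methods, because the variable of the polynomial is never observed. The algorithm draws on polynomial preconditioning of indefinite systems [21] and on saddle-free Newton steps [22].

**Polynomial inequalities.** We use two classical results of Bernstein.

**Proposition 2** ([23, Chapter 4]). *Let $P$ be a polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$. Then $|\frac{d}{d\theta}P(\cos\theta)|\le n$ for real $\theta$, and $|P(\cos\theta)|\le e^{n|\operatorname{Im}\theta|}$ for complex $\theta$.*

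### 1.3 Notation, assumptions and organization

**Notation.** Norms are Euclidean or operator norms, and $D$ denotes a Jacobian. The letters $c,C$ denote universal positive constants that may change between occurrences. $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kind. We fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. We set
$$K=\frac{R\sqrt M}{\varepsilon^{3/2}},\qquad\kappa_+=\frac L{\sqrt{M\varepsilon}},\qquad\kappa_-=\frac{L_-}{\sqrt{M\varepsilon}}=\min\{\kappa_+,(3K)^{1/3}\}.$$
The right-hand side of (3) is then $K^2\sqrt{\kappa_+\kappa_-}/N+K+\log(1/\delta)$.

**Assumptions.** "Sufficiently small $\varepsilon$" means that $\kappa_-$ exceeds a universal constant and that $\log\kappa_+\le K$. We assume this throughout.

**Organization.** Section 2 proves the lower bound. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 discusses limitations. Sections 6 and 7 prove two deferred lemmas.

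## 2 Lower bound on the sensitivity

**Theorem 3.** *Every $(\varepsilon,\delta)$-accurate differentiable span method with $\delta\le1/2$ satisfies $\delta>0$, $N\ge cK\sqrt{\kappa_+}$, and*
$$\log\Lambda\ge c\Big(\frac{K^2\sqrt{\kappa_+\kappa_-}}N+K+\log\frac1\delta\Big).$$

**Remark 1.** Suppose only that some iterate is $\varepsilon$-stationary with probability at least $1/2$. Then the first two terms still give a lower bound when $\Lambda$ is defined using $\max_t\|\partial x_t/\partial x_0\|$. To see this, use the first $\varepsilon$-stationary iterate in place of $x_N$ in Step 3 below. This covers Algorithm 1 of [1], with its averages counted as iterates.

*Proof.* We construct functions $F_z(u,v)$ on which the method follows the same path in the subspace $v=0$ for every $z$. One entry of its Jacobian is a polynomial in $z$ of degree at most $N$. We show that this polynomial is large at $z=1$ and has a zero of high order at $z=0$. It must therefore be much larger at some other admissible $z$.

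Put $k=\lfloor c_0K\rfloor$ and $\ell_\pm=c_0\kappa_\pm$, where the small universal constant $c_0$ is fixed in Step 2. We may assume $k\ge1$ and $\ell_-\ge1$. Let $n$ be a positive integer with $n^2\le\ell_+$.

**Step 1: The visible chain.** With $\Phi(p)=\pi/2+\arctan p$, define
$$\phi(q,p)=\Psi(-q)\Phi(-p)-\Psi(q)\Phi(p).$$
This function and each of its derivatives are bounded, and it vanishes for $|q|\le1/2$. Its partial derivatives satisfy
$$\phi_q\le0,\qquad\phi_p\le0,\qquad\phi_p\le-\tfrac15\ \text{ if }|q|\ge1\text{ and }|p|\le2.\tag{4}$$

Let $\mathsf P$ be the Laplacian of the path on $3n$ vertices. Its norm is at most $4$, and its smallest positive eigenvalue is $4\sin^2(\pi/(6n))\ge n^{-2}$. Let $e_p,e_q\in\mathbb R^{3n}$ be the indicator vectors of the first and last $n$ coordinates, normalized to unit length.

Set $\mathcal U=(\mathbb R^{3n})^k$ and $\mathcal V=\mathbb R\times\mathcal U$. For $v=(v_0,v_1,\dots,v_k)\in\mathcal V$, define
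$$\pi_1v=(v_0,\langle e_p,v_1\rangle),\qquad\pi_sv=(\langle e_q,v_{s-1}\rangle,\langle e_p,v_s\rangle)\quad(2\le s\le k).$$
These $2k$ linear functionals are orthonormal. For $u\in\mathcal U$, let
$$E(u)=\frac{n^2}2\sum_{s=1}^k\langle u_s,\mathsf Pu_s\rangle+\sum_{s=1}^k\phi(\pi_s(1,u)).$$

**Lemma 4.** *If $\|\nabla E(u)\|\le1/10$, then $|\langle e_q,u_k\rangle|\ge1$.*

*Proof.* Write $p_s=\langle e_p,u_s\rangle$, $q_s=\langle e_q,u_s\rangle$ and $q_0=1$. Block $s$ of the gradient is
$$n^2\mathsf Pu_s+\alpha_se_p+\beta_se_q,$$
where $\alpha_s=\phi_p(q_{s-1},p_s)$, $\beta_s=\phi_q(q_s,p_{s+1})$ for $s<k$, and $\beta_k=0$. Both coefficients are nonpositive. Taking the inner product with the constant unit vector therefore gives $|\alpha_s|+|\beta_s|\le\sqrt3/10<1/5$.

It follows that $n^2\|\mathsf Pu_s\|\le3/10$. Hence $u_s$ is within $3/10$ of a constant vector, and $|p_s-q_s|<1$. If $|q_{s-1}|\ge1$, then (4) forces $|p_s|>2$, and so $|q_s|\ge1$. Induction on $s$ proves the claim. ∎

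**Step 2: The hidden extension.** For $(q,p)\in\mathbb R^2$, put $a=(q,2p)^\top$ and $b=(\mathbf 1_{s\ge2}\,\phi_q,\,2\phi_p)^\top$. Powell's symmetric secant formula
$$Q_s(q,p)=\frac{ba^\top+ab^\top}{\|a\|^2}-\frac{\langle a,b\rangle\,aa^\top}{\|a\|^4}$$
gives $Q_sa=b$. We set $Q_s(0,0)=0$. Since $b=0$ for $|q|\le1/2$, the map $Q_s$ is smooth, and it is bounded together with each of its derivatives.

Let $\omega(y)=1-\Psi(\|y\|^2)$, in any dimension. Put $\omega_z(v)=1$ for $z\ge0$ and $\omega_z(v)=\omega(v/\ell_-)$ for $z<0$. On $\mathcal U\times\mathcal V$, define
$$F_z(u,v)=E(u)+\frac12\sum_{s=1}^k\omega(\pi_sv)\big\langle\pi_sv,\,Q_s(\pi_s(1,u))\,\pi_sv\big\rangle+\frac{zn^2}2\,\omega_z(v)\sum_{s=1}^k\langle v_s,\mathsf Pv_s\rangle.$$

This function is even in $v$. At $(u,0)$ its value is $E(u)$, its gradient is $(\nabla E(u),0)$, and its Hessian is block diagonal. The $\mathcal V$-block is
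$$B_z(u)=zn^2\hat{\mathsf P}+\sum_{s=1}^k\pi_s^\top Q_s(\pi_s(1,u))\,\pi_s,\qquad\hat{\mathsf P}=\operatorname{diag}(0,\mathsf P,\dots,\mathsf P).\tag{5}$$

Let $e_0=(1,0,\dots,0)\in\mathcal V$ and $Wu=(0,2u_1,4u_2,\dots,2^ku_k)$.

**Lemma 5.** *For all $u\in\mathcal U$,*
$$B_1(u)(e_0+Wu)=W\nabla E(u).\tag{6}$$
*There is a universal $C_0$ such that, whenever $-\ell_-\le zn^2\le\ell_+$, the gradient of $F_z$ is $C_0\ell_+$-Lipschitz, its Hessian is $C_0$-Lipschitz, and $F_z(0)-\inf F_z\le C_0(k+\ell_-^3)$.*

*Proof.* The Laplacian terms on the two sides of (6) agree because $W$ is scalar on each block. If $(q,p)=\pi_s(1,u)$, then $\pi_s(e_0+Wu)=2^{s-1}a$. Link $s$ therefore contributes $2^{s-1}\pi_s^\top b=W\nabla_u\phi(\pi_s(1,u))$ to the left-hand side. This proves (6).

The terms involving $\phi$ and $Q_s$ depend, for different $s$, on disjoint groups of at most four orthonormal coordinates. Each has universally bounded derivatives up to order three. Their sum is thus $O(k)$, and its second and third derivatives are $O(1)$.

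The visible quadratic is nonnegative and has a constant Hessian of norm at most $4\ell_+$. The same holds for the last term of $F_z$ when $z\ge0$.

For $z<0$, that term equals $\frac12zn^2\ell_-^2\,\Xi(v/\ell_-)$, where $\Xi(y)=\omega(y)\langle y,\hat{\mathsf P}y\rangle$. The derivatives of $\Xi$ up to order three are bounded independently of the dimension. Hence the term, its second derivative and its third derivative are $O(\ell_-^3)$, $O(\ell_-)$ and $O(1)$, respectively. ∎

Set $\varrho=\sqrt{10C_0\varepsilon/M}$ and $f_z(x)=10\varepsilon\varrho\,F_z(x/\varrho)$. For $z$ in the range of Lemma 5, the Hessian of $f_z$ is $M$-Lipschitz and its gradient is $\sqrt{10C_0}\,c_0L$-Lipschitz. Its initial gap is at most $(10C_0)^{3/2}(c_0+3c_0^3)R$. We fix $c_0$ so small that $(f_z,0)$ is admissible.

Rescaling preserves both the form (2) and the Jacobian. We may therefore run the method on $F_z$ with target accuracy $1/10$.

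**Step 3: The Jacobian as a polynomial.** Fix the seed and start at the origin. By induction, the iterates have the form $(u^{(t)},0)$, where
$$u^{(t)}=\sum_{i<t}h_{t,i}\nabla E(u^{(i)}).\tag{7}$$
Neither the iterates nor the numbers $h_{t,i}$ depend on $z$, since the oracle answers do not.

Differentiate (2) with respect to the initial point in the direction $(0,e_0)$. Let $\dot v^{(t)}(z)$ be the $\mathcal V$-component of the result. Derivatives of the coefficients multiply gradients lying in $\mathcal U$, so they do not contribute to this component. Thus
$$\dot v^{(t)}(z)=e_0+\sum_{i<t}h_{t,i}B_z(u^{(i)})\,\dot v^{(i)}(z).\tag{8}$$

Let $P(z)=\langle e_q,\dot v^{(N)}_k(z)\rangle$. By (5) and (8), $P$ is a polynomial of degree at most $N$. Moreover, $|P(z)|$ is at most the norm of the output Jacobian on $F_z$.

By (6)–(8) and induction, $\dot v^{(t)}(1)=e_0+Wu^{(t)}$. Lemma 4 then gives
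$$|P(1)|\ge2^k\quad\text{for every successful seed}.\tag{9}$$

Next, give $v_0$ depth $0$, and give coordinate $j$ of block $s$ the depth
$$(s-1)n+\min\{n,\max\{0,j-n\}\}.$$
The second term of (5) couples only coordinates of equal depth. The first term couples depths differing by at most one, and it carries a factor $z$. By induction in (8), every coordinate of $\dot v^{(t)}$ of depth $r$ is divisible by $z^r$. Consequently,
$$z^{kn}\ \text{ divides }\ P(z).\tag{10}$$

Taking $n=\lfloor\sqrt{\ell_+}\rfloor$ in (9) and (10) already yields
$$N\ge\tfrac12k\sqrt{\ell_+},\qquad\Lambda^2\ge\tfrac12\,4^k.\tag{11}$$

**Step 4: Growth of the polynomial.**

**Lemma 6.** *Let $Z_+\ge Z_-\ge4$. If $\Pi$ is a polynomial of degree at most $\nu$ that is divisible by $z^r$, then*
$$|\Pi(1)|\le2^{-r}\exp\Big(\frac{4\nu}{\sqrt{Z_+Z_-}}\Big)\max_{[-Z_-,Z_+]}|\Pi|.$$

*Proof.* The function $\theta(z)=\arccos\frac{2z+Z_--Z_+}{Z_++Z_-}$ is holomorphic on $|z|\le2$ and real at $0$. On this disc,
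$$|\theta'(z)|=|(z+Z_-)(Z_+-z)|^{-1/2}\le2/\sqrt{Z_+Z_-}.$$
Hence $|\operatorname{Im}\theta|\le4/\sqrt{Z_+Z_-}$. Bound $\Pi$ on $|z|=2$ by Proposition 2, and apply the maximum principle to $\Pi(z)/z^r$. ∎

Now choose
$$n=\Big\lfloor\frac{k\sqrt{\ell_+\ell_-}}{12N}\Big\rfloor,$$
which is at most $\sqrt{\ell_-}/6$ by (11). Suppose first that $n\ge1$, and put $Z_\pm=\ell_\pm/n^2$.

We have $\mathbb E[P(z)^2]\le\Lambda^2$ on $[-Z_-,Z_+]$. We may assume $\Lambda<\infty$, so interpolation at $N+1$ points shows that the coefficients of $P$ are square integrable. Thus $\Pi(z)=\mathbb E[P(z)^2]$ is a polynomial of degree at most $2N$ that is divisible by $z^{2kn}$. Lemma 6 and (9) give
$$\tfrac12\,4^k\le4^{-kn}\exp\Big(\frac{8Nn^2}{\sqrt{\ell_+\ell_-}}\Big)\Lambda^2\le4^{-kn}e^{2kn/3}\Lambda^2.$$
Therefore $\log\Lambda\ge k(n+1)/3$. By (11), this also holds when $n=0$. In both cases,
$$\log\Lambda\ge\max\Big\{\frac k3,\ \frac{k^2\sqrt{\ell_+\ell_-}}{36N}\Big\}.\tag{12}$$

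**Step 5: The failure probability.** On $\mathbb R$, let $f(x)=2\varepsilon\varrho_1(1-\cos(x/\varrho_1))$ with $\varrho_1=\sqrt{2\varepsilon/M}$. Every initial point is admissible.

For each seed, the output map $X$ fixes the stationary points $0$ and $\pi\varrho_1$. Its image therefore covers $I=(\pi\varrho_1/6,5\pi\varrho_1/6)$, where $|f'|>\varepsilon$. Hence
$$\frac{2\pi\varrho_1}3\le\int_0^{\pi\varrho_1}\mathbb E\big[\mathbf 1_I(X(x))\,|X'(x)|\big]\,dx.$$
If $\delta=0$, the integrand vanishes, which is a contradiction. Otherwise the Cauchy–Schwarz inequality bounds it by $\sqrt\delta\,\Lambda$, so $\Lambda\ge2/(3\sqrt\delta)$. Together with (11) and (12), this proves Theorem 3. ∎

## 3 Acceleration with curvature compression

On a quadratic with Hessian $H$, the step $x\mapsto x-\psi(H)\nabla f(x)$ has Jacobian $I-H\psi(H)$. For a standard accelerated polynomial $\psi$, this Jacobian is very large on strongly negative eigenvalues. We first pass the eigenvalues through a saturating polynomial and then apply acceleration of degree $A$. Only the second operation causes exponential growth.

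### 3.1 The polynomial filter

Fix an integer $A$ with $2\le A\le\sqrt{\kappa_-}$, and set
$$J=\big\lfloor\sqrt{L/L_-}\big\rfloor,\quad\theta_0=\frac\pi{2J},\quad t_0=\cos\theta_0,\quad\bar L=2L\sin\theta_0,\quad\tau=\frac{A^2-1}{12}.$$
Then $2\sqrt{LL_-}\le\bar L\le2\pi\sqrt{LL_-}$.

Let $m$ be the smallest odd multiple of $J$ that is at least $m_0=50\bar L/(\tau\sqrt{M\varepsilon})$. Since $A^2\le\kappa_-$, we have $m_0\ge J$, and hence $m\le3m_0$. From now on, put $\gamma=\bar L/(\tau m)$ and $n=2mA$. Then
$$\frac{\sqrt{M\varepsilon}}{150}\le\gamma\le\frac{\sqrt{M\varepsilon}}{50},\qquad n\le\frac{C\sqrt{\kappa_+\kappa_-}}A.\tag{13}$$

We describe an eigenvalue $\lambda$ by the two affine coordinates
$$t=t_0-\frac\lambda{2L},\qquad a=\frac{m\lambda}{\bar L}.$$
Write $G(a)=T_m(t)$. The choice of $m$ gives $G(0)=0$ and $|G'(0)|=1$. Define
$$\sigma(a)=\int_0^a\frac{G(r)^2}{r^2}\,dr,\qquad\Gamma(\sigma)=\frac{2\big(1-T_A(1-\sigma/2)\big)}{A^2\sigma}=1-\tau\sigma+\cdots.$$
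These are polynomials of degrees $2m-1$ and $A-1$. The first is the saturation, and the second is a Fejér polynomial. Finally, let
$$\psi(\lambda)=\frac{1-\Gamma(\sigma(a))}\lambda,\qquad\chi(\lambda)=\frac{1-\gamma\psi(\lambda)}\lambda.$$
Both are polynomials of degree less than $n$, because $\Gamma(0)=1$ and $\psi(0)=1/\gamma$. Expand them as
$$\psi=\sum_{j=1}^nc_jb_j,\qquad\chi=\sum_{j=1}^nc_j'b_j,\qquad b_j(\lambda)=\frac{T_j(t)-T_j(t_0)}\lambda.$$

### 3.2 Algorithm

At a point $x$ with $g=\nabla f(x)$, we approximate $b_j(\nabla^2f(x))g$ using a difference parameter $\eta\in(0,1]$. Start from $r_0=0$ and $r_1=-g/(2L)$, and for $1\le j<n$ set
$$r_{j+1}=2t_0r_j-r_{j-1}-\frac1L\Big(\frac{\nabla f(x+\eta r_j)-g}\eta+T_j(t_0)\,g\Big).\tag{14}$$
This takes $n$ gradient evaluations, including the one at $x$.

> **Algorithm 1** (curvature-compressed method)
>
> **Input:** $x_0,L,M,R,\varepsilon,\delta,A,\eta$.
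>
> 1. Set $\rho=\gamma/(4M)$, $S=\lceil72R/(\gamma\rho^2)\rceil$ and $x=y=x_0$. Draw $\xi$ uniformly from $[2,3]$.
> 2. Repeat $S$ times:
>    - Compute $r_1,\dots,r_n$ at $x$ by (14).
>    - Set $s=\sum_jc_jr_j$ and $\bar x=x-\sum_jc_j'r_j$.
>    - Set $\mu=\Psi\big(\frac S\delta(\xi-\|s\|^2/\rho^2)\big)$ and $y\leftarrow(1-\mu)y+\mu\bar x$.
>    - Set $x\leftarrow x^+:=x-s/\sqrt{1+\|s\|^2/\rho^2}$.
>
> **Output:** $y$.

**Behavior of the algorithm.** If $s$ is long, the step to $x^+$ decreases $f$. If $s$ is short, the candidate $\bar x$ is $\varepsilon$-stationary, and the gate $\mu$ copies it into $y$. The random threshold makes it unlikely that a gate is only partly open. The points $x$ do not depend on $\xi$. Every displacement is a combination of gradients with smooth coefficients, so this is a differentiable span method.

**Properties used in the analysis.** The following lemma is proved in Section 6.

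**Lemma 7.** *For $\lambda\in[-L_-,L]$ and $0\le j\le n$,*
$$\psi>0,\qquad\frac1\psi-\frac\lambda2\ge\frac\gamma8,\qquad|\chi|\le100\,\psi,\qquad|b_j|\le232\,\psi,\tag{15}$$
$$|\lambda\psi|\le C^A,\qquad|\lambda\chi|\le C^A,\qquad|U_j(t)|\le4L/\bar L.\tag{16}$$
*Moreover,*
$$\sum_jj|c_j|\le C^Am,\qquad\sum_jj|c_j'|\le C^Am^2.\tag{17}$$

## 4 Convergence and sensitivity analysis

**Theorem 8.** *Let $0<\delta\le1/2$, and let $\eta$ be sufficiently small in terms of $L,M,R,\varepsilon,A$. Algorithm 1 is $(\varepsilon,\delta)$-accurate and makes at most $C_1K\sqrt{\kappa_+\kappa_-}/A$ calls, where $C_1$ is universal. For every admissible pair and every $\xi$, its output satisfies*
$$\Big\|\frac{\partial y}{\partial x_0}\Big\|\le\frac{e^{CKA}}\delta.$$

The proof rests on an estimate for one stage, proved in Section 7. Its main point is that the bound on $Dx^+$ does not depend on $m$.

**Lemma 9.** *For $\eta$ as above, the following hold whenever $f(x)-\inf f\le2R$.*

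1. *$f(x^+)\le f(x)-\frac\gamma{12}\|x^+-x\|^2+R/S$.*
2. *If $\|s\|^2\le3\rho^2$, then $\|\nabla f(\bar x)\|\le\varepsilon$ and $\|\bar x-x\|\le201\rho$.*
3. *The derivatives with respect to $x$ satisfy*
$$\|Ds\|\le C^A\Big(1+\frac{\|s\|}\rho\Big),\qquad\|D\bar x\|\le C^Am\Big(1+\frac{\|s\|}\rho\Big),\qquad\|Dx^+\|\le C^A.$$

*Proof of Theorem 8.*

**Step 1: Descent.** By (13), $S\le CK$, and the number of calls $Sn$ satisfies the stated bound. By Lemma 9(1) and induction, every stage starts at a point with $f(x)-\inf f\le2R$.

If $\|s\|\ge\rho$, then $\|x^+-x\|^2\ge\rho^2/2$. If this held at all stages, the total decrease would be at least $S\gamma\rho^2/24-R\ge2R$, which is impossible. Hence some stage has $\|s\|<\rho$, and at that stage $\mu=1$.

**Step 2: The terminal output.** At any given stage, the event $0<\mu<1$ confines $\xi$ to an interval of length at most $\delta/S$. With probability at least $1-\delta$, all gates therefore equal $0$ or $1$. The output is then the candidate of the last stage with $\mu=1$. That stage has $\|s\|^2\le3\rho^2$, so Lemma 9(2) applies.

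**Step 3: The Jacobian.** Now let $D$ denote differentiation with respect to $x_0$. After $i$ stages, $\|Dx\|\le C^{Ai}$. One update of $y$ increases $\|Dy\|$ by at most
$$\mu\|D\bar x\|+\|D\mu\|\,\|\bar x-y\|.$$
This vanishes unless $\|s\|^2\le3\rho^2$. In that case, Lemma 9(3) gives
$$\|D\bar x\|\le C^{AS}m,\qquad\|D\mu\|\le\frac{C^{AS}S}{\delta\rho}.$$
Steps have length at most $\rho$, so every candidate from such a stage lies within $(S+201)\rho$ of $x_0$. By convexity, so does $y$. Summing over the stages gives
$$\|Dy\|\le C^{AS}S\,(m+S^2/\delta).$$
The claim follows from $S\le CK$, $m\le C\kappa_+$ and $\log\kappa_+\le K$. ∎

*Proof of Theorem 1.* The lower bound and the impossibility statements are Theorem 3. If $N\ge2C_1K\sqrt{\kappa_+}$, then
$$A=\max\big\{2,\ \lceil C_1K\sqrt{\kappa_+\kappa_-}/N\rceil\big\}$$
is at most $\sqrt{\kappa_-}$. With this choice, Theorem 8 gives the upper bound in (3) using at most $N$ calls. ∎

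## 5 Discussion

**The two sources of sensitivity.** The term $\varepsilon^{-3/2}$ comes from a doubling at each link of the chain, and additional calls cannot reduce it. The term $\varepsilon^{-7/2}/N$ comes from curvature in directions that the run never enters. Curvature compression suppresses this second effect without detecting those directions.

**Typical initial points.** The hard instances of Section 2 have dimension $O(\varepsilon^{-7/4})$, but their initial points lie in an invariant subspace. Appendix A allows bounded random perturbations, at the price of unrestricted dimension. Whether the same trade-off holds for typical initial points in polynomial dimension remains open.

**Practical use.** Algorithm 1 is designed to match the lower bound. It assumes exact arithmetic and known parameters, and its constants have not been optimized. We have not tested it numerically.

## 6 Proof of Lemma 7

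**Chebyshev estimates.** We have $t_0\ge0$ and $1-t_0=2\sin^2(\pi/(4J))\ge J^{-2}\ge L_-/L$. For $\lambda\in[-L_-,L]$, it follows that $1\pm t\ge(1\pm t_0)/2$, and thus
$$1-t^2\ge\tfrac14\sin^2\theta_0.\tag{18}$$
Since $|U_j(t)|\le(1-t^2)^{-1/2}$, this gives the last bound in (16).

For any $t\in[-1,1]$ and $r\in[0,1]$, concavity gives $1-(t_0+r(t-t_0))^2\ge(1-r)\sin^2\theta_0$. Integrating the derivative of $\arccos$ yields $|\arccos t-\theta_0|\le2|t-t_0|/\sin\theta_0$. Therefore
$$|T_j(t)-T_j(t_0)|\le\min\{2,\ 2j|\lambda|/\bar L\}\qquad(t\in[-1,1]).\tag{19}$$

**The inner polynomial.** For $t\in[-1,1]$, we have $|G(a)|\le\min\{1,2|a|\}$, by (19) and $|T_m|\le1$. Hence $0\le\sigma'\le\min\{4,a^{-2}\}$, and
$$|\sigma(a)|\le\min\{4,\ 4|a|\}.\tag{20}$$

Now restrict to $\lambda\in[-L_-,L]$. The equation $(1-t^2)T_m''=tT_m'-m^2T_m$, the bound $|T_m'|\le m^2$ and (18) give $|G''|\le8$. It follows that $|G(a)/a-G'(0)|\le4|a|$. Hence $|\sigma'-1|\le12|a|$ and $|\sigma/a-1|\le6|a|$.

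Put $w=a/\sigma(a)$, with $w=1$ at $a=0$. Then
$$w\ge\tfrac14,\qquad|w-1|\le24|a|.\tag{21}$$
The first inequality follows from (20). For $|a|\le1/12$, the second follows from the preceding estimate and $\sigma/a\ge1/2$. For $|a|\ge1/12$, monotonicity gives $|\sigma|\ge1/24$, so both $w$ and $1$ lie in $[0,24|a|]$.

**The outer polynomial.** We have
$$\Gamma(4\sin^2\varphi)=\Big(\frac{\sin A\varphi}{A\sin\varphi}\Big)^2.$$
Hence $\Gamma(\sigma)=\prod_{i=1}^{A-1}(1-\sigma/\sigma_i)$, where $\sigma_i=4\sin^2(i\pi/A)$ and $\sum_i1/\sigma_i=\tau$. We claim that
$$\max\{0,1-\tau\sigma\}\le\Gamma(\sigma)\le\frac1{1+\tau\sigma}\qquad(0\le\sigma\le4).$$
For $\sigma\le\sigma_1$, the product lies between $\max\{0,1-\tau\sigma\}$ and $e^{-\tau\sigma}$. For $\sigma\ge\sigma_1\ge16/A^2$, we have $1-\tau\sigma\le0$ and $0\le\Gamma\le4/(A^2\sigma)\le1/(1+\tau\sigma)$. This proves the claim. For $\sigma\le0$, the product gives $1+\tau|\sigma|\le\Gamma\le e^{\tau|\sigma|}$.

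Let $\beta=\sigma/(1-\Gamma(\sigma))$, extended continuously at $0$. It is positive on $[-4,4]$. The bounds above and the inequality $x/(e^x-1)\ge1-x/2$ give
$$\max\Big\{\sigma,\frac1\tau\Big\}\le\beta\le\frac1\tau+\sigma\quad(0\le\sigma\le4),\qquad\frac1\tau+\frac\sigma2\le\beta\le\frac1\tau\quad(\sigma\le0).$$
In both cases,
$$\beta-\frac\sigma2\ge\frac1{2\tau},\qquad\Big|\beta-\frac1\tau\Big|\le|\sigma|.\tag{22}$$

**The composition.** Since $\lambda=\gamma\tau a$, we have $1/\psi=\gamma\tau w\beta>0$ on $[-L_-,L]$. By (21), (22) and $\tau\ge1/4$,
$$\frac1\psi-\frac\lambda2=\gamma\tau w\Big(\beta-\frac\sigma2\Big)\ge\frac\gamma8,\qquad\Big|\frac1\psi-\gamma\Big|\le\gamma\tau\Big(w|\sigma|+\frac{|w-1|}\tau\Big)\le100|\lambda|.$$
The second inequality gives $|\chi|\le100\psi$. Together with (19), it also gives
$$\frac{|b_j|}\psi\le\frac{2n\gamma}{\bar L}+200=\frac{4A}\tau+200\le232.$$
This proves (15).

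**Coefficients.** The definition of $\Gamma$ gives $|\Gamma|\le C^A$ on the complex circle $|\sigma|=5$. By Cauchy's estimates, $|\Gamma|,|\Gamma'|\le C^A$ on $[-4,4]$. By (20), for all $t\in[-1,1]$,
$$|\lambda\psi|\le C^A,\qquad|\gamma\psi|\le\frac{C^A|\sigma|}{\tau|a|}\le16\,C^A.$$
Since $\lambda\chi=1-\gamma\psi$, this completes (16).

The numbers $c_j$ and $c_j'$ are the Chebyshev coefficients of $\lambda\psi$ and $\lambda\chi$, regarded as polynomials in $t$. Thus $|c_j'|\le C^A$, and the second bound in (17) follows from $n=2mA$.

For the first bound, put $t=\cos\theta$. On $[0,\pi]$, the function $\sigma$ is monotone, with total variation at most $8$. Proposition 2 gives $|d\sigma/d\theta|\le8m$. By Parseval's identity,
$$\sum_jj^2c_j^2=\frac2\pi\int_0^\pi\Gamma'(\sigma)^2\Big(\frac{d\sigma}{d\theta}\Big)^2d\theta\le C^Am.$$
The Cauchy–Schwarz inequality gives $\sum_jj|c_j|\le\sqrt{nC^Am}$, which proves (17) after enlarging $C$. ∎

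## 7 Proof of Lemma 9

Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$. The assumption $f(x)-\inf f\le2R$ implies $\|g\|\le2\sqrt{LR}$.

Suppose $H$ has an eigenvalue $-\nu<0$. A step of length $2\nu/M$ along a suitably oriented eigenvector decreases $f$ by at least $2\nu^3/(3M^2)$. Hence $\nu^3\le3M^2R$, and the spectrum of $H$ lies in $[-L_-,L]$.

In this section, constants in $O(\cdot)$ may depend on $L,M,R,\varepsilon,A$, but not on $f$, $x$, $d$ or $\eta$. The Chebyshev recurrence gives
$$b_{j+1}=2t_0b_j-b_{j-1}-\frac{\lambda b_j+T_j(t_0)}L.$$
The difference quotient in (14) differs from $Hr_j$ by at most $M\eta\|r_j\|^2/2$. By induction, $r_j=b_j(H)g+O(\eta)$. With $s^\circ=\psi(H)g$, we obtain
$$s=s^\circ+O(\eta),\qquad\bar x=x-\chi(H)g+O(\eta),\qquad\|r_j\|\le232\|s\|+O(\eta),\tag{23}$$
where the last bound uses (15).

**Descent.** Let $\vartheta=(1+\|s^\circ\|^2/\rho^2)^{-1/2}\le1$ and $p=-\vartheta s^\circ$, so that $\|p\|\le\rho$. By (15),
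$$\langle g,p\rangle+\tfrac12\langle p,Hp\rangle\le-\big\langle p,\big(\psi(H)^{-1}-\tfrac12H\big)p\big\rangle\le-\frac\gamma8\|p\|^2.$$
The Taylor remainder is at most $M\|p\|^3/6\le\gamma\|p\|^2/24$. Since $x^+=x+p+O(\eta)$, statement 1 holds for small $\eta$.

**The candidate.** If $\|s\|^2\le3\rho^2$ and $\eta$ is small, then $\|s^\circ\|\le2\rho$. By (15), $\|\chi(H)g\|\le200\rho$. Since $g-H\chi(H)g=\gamma s^\circ$,
$$\|\nabla f(\bar x)\|\le2\gamma\rho+\frac M2(200\rho)^2+O(\eta)\le\frac{1251\,\gamma^2}M+O(\eta).$$
By (13), $\gamma^2/M\le\varepsilon/2500$. Statement 2 follows.

**Derivatives.** Let $\mathcal T=t_0I-H/(2L)$. Differentiating (14) gives
$$Dr_{j+1}=2\mathcal T\,Dr_j-Dr_{j-1}-\frac1L\big(T_j(t_0)H+E_j\big),$$
where
$$E_j=\big(\nabla^2f(x+\eta r_j)-H\big)\big(\eta^{-1}I+Dr_j\big),\qquad\|E_j\|\le M\|r_j\|\big(1+\eta\|Dr_j\|\big).$$
Induction shows that $Dr_j=O(1)$. By (23), it follows that $\|E_j\|\le232M\|s\|+O(\eta)$. Solving the recurrence gives
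$$Dr_j=b_j(H)H-\frac1L\sum_{i=1}^{j-1}U_{j-1-i}(\mathcal T)\,E_i.$$
Therefore, by (16),
$$\|Ds\|\le C^A+\frac{928M\|s\|}{\bar L}\sum_jj|c_j|+O(\eta).$$
Since $Mm/\bar L=M/(\tau\gamma)\le1/\rho$, the bound on $Ds$ follows from (17). The same calculation with $c_j'$ bounds $D\bar x$.

Finally, the derivative of $s\mapsto s/\sqrt{1+\|s\|^2/\rho^2}$ has norm at most $(1+\|s\|^2/\rho^2)^{-1/2}$. Hence $\|Dx^+\|\le1+\sqrt2\,C^A$. ∎

## Appendix A: Methods that leave the span

Call a method *regular* if in dimension $d$ it has the form
$$x_t=x_0+X_t^d\big(\xi;\ f(x_0),\nabla f(x_0),\dots,f(x_{t-1}),\nabla f(x_{t-1})\big),$$
where $X_t^d(\xi;\cdot)$ and its first two derivatives are bounded on the ball of each fixed radius about the origin, uniformly in $d$ and the seed $\xi$. The bounds may depend arbitrarily on $N$ and the problem parameters. This class includes Algorithm 1, and it allows smooth coordinatewise scaling and random perturbations of bounded norm.

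**Theorem 10.** *Theorem 3, and hence Theorem 1, also holds for regular methods.*

*Proof.*

**Step 1: Symmetrization.** Fix a dimension $d_0$, and let $V$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. Write $a=(a_i)$ for the function values and $g=(g_i)$ for the gradients, and define
$$Y_t(a,g)=V^\top X_t^d(\xi;a_0,Vg_0,\dots,a_{t-1},Vg_{t-1}).$$
Running $Y$ on $(f,x_0)$ is the same as running the original method on $(f\circ V^\top,Vx_0)$ and applying $V^\top$. Thus $Y$ is an accurate randomized method on $\mathbb R^{d_0}$ with sensitivity at most $\Lambda$.

By the Arzelà–Ascoli theorem, the tuples $(Y_1,\dots,Y_N)$ lie in a compact subset of $C^1_{\rm loc}$ that does not depend on $d$. Their laws therefore converge weakly along a subsequence $d\to\infty$. For fixed $(f,x_0)$, the output and its Jacobian are continuous functions of the tuple, and the success event is closed. The limiting method is thus accurate and has sensitivity at most $\Lambda$.

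We use the fact that a function on $SO(d)$ that is $1$-Lipschitz in the Frobenius norm has variance $O(1/d)$ under Haar measure [24, Chapter 5]. For fixed $\xi,a,g$, the vector $Y_t(a,g)$ is Lipschitz in $V$, with a constant independent of $d$ and $\xi$. For $O\in O(d_0)$, replacing $V$ by $VO$ preserves its law and turns $Y_t(a,g)$ into $O^\top Y_t(a,Og)$. Hence
$$\mathbb E\,\|Y_t(a,g)-O^\top Y_t(a,Og)\|^2\to0.$$
Applying this to a countable dense set of triples $(a,g,O)$ shows that the limit almost surely satisfies
$$Y_t(a,Og)=OY_t(a,g)\quad\text{for all }a,g,O.\tag{24}$$

**Step 2: Recovering the recurrences.** Take $\mathbb R^{d_0}=\mathcal U\oplus\mathcal V$ as in Section 2, and suppose that all $g_i$ lie in $\mathcal U$. Applying (24) to the orthogonal group of $\mathcal V$ shows that $Y_t$ and $\partial Y_t/\partial a_i$ lie in $\mathcal U$. It also shows that $\partial Y_t/\partial g_i$ commutes with this group. This matrix therefore preserves $\mathcal U$ and acts on $\mathcal V$ as a scalar, which we call $h_{t,i}$. This gives (8).

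Since $\dim\mathcal V>\dim\mathcal U$, there is a skew-symmetric $\Omega$ that maps $\mathcal U$ injectively into $\mathcal V$. Differentiating (24) along $O=e^{r\Omega}$ at $r=0$ gives $\Omega Y_t=\sum_ih_{t,i}\Omega g_i$. Hence $Y_t=\sum_ih_{t,i}g_i$, which is (7).

Steps 3 and 4 of Section 2 use the form of the method only through (7) and (8). Step 5 uses only that stationary initial points are fixed, which follows from (24) with $d_0=1$ and $O=-1$. ∎
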